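# Diversity of Timescales without Self-Feedback in Recurrent Neural Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons of the same circuit fluctuate on very different timescales. Zenari et al. traced this to a self-feedback created by reciprocal synapses. They argued that with independent couplings the diversity vanishes in large networks, both for heavy-tailed weights and at the edge of instability. We prove that it can survive in both cases.

We first treat the noiseless tanh network with α-stable couplings, $1<\alpha<2$, and Gaussian initial conditions. We work with its mean-field dynamics, which we show to be the large-size limit for every positive Euler step. At every gain, the activity neither dies out nor freezes. In every long-time state, single-neuron timescales are finite, and their distribution has no atom and unbounded support. Reciprocity with a negligible joint tail, such as a Gaussian copula, does not change the limit.

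We then treat noise-driven sparse directed networks, in the successive limits of large size, long time and weak noise. An explicit index $s_*$ measures how narrow the weight distribution is. If $s_*<2$, the fraction of neurons slower than $t$ at the critical gain is $t^{-1-s_*/2}$, up to a factor $\log^2 t$. If $s_*>2$, all timescales agree to leading order as the critical gain is approached.

## I. INTRODUCTION

Intrinsic timescales vary widely among neurons of one brain area, and their measured distribution is compatible with a power law [1,2]. The classical random network cannot explain this, because its mean-field theory gives every neuron the same autocorrelation [3]. One would like to know which features of the wiring produce a diversity that survives in large circuits.

Heterogeneous self-couplings are one such feature [4]. Zenari et al. [5] showed how they can arise from topology: reciprocal synapses return a neuron's activity to it, with a strength set by its degree. They also proposed that self-feedback of this kind is necessary. On the basis of simulations and a heuristic argument, they concluded that two other mechanisms are finite-size effects when the couplings are independent. These are heavy-tailed weights [2] and proximity to instability [6]. Their simulations suggested that partial symmetry restores the diversity for heavy-tailed weights, and they left open whether this persists at infinite size.

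Wardak and Gong [7] had predicted the opposite for independent heavy-tailed weights, by a non-rigorous mean-field argument. Settling the matter requires control of a deterministic nonlinear network at arbitrarily late times and arbitrary gain, with no Gaussian closure. One must first exclude that the network freezes, since it would then have no timescales to compare.

Here we show that self-feedback is not necessary. Theorem 1 identifies the limit of the heavy-tailed network and answers the question on partial symmetry. Theorem 2, the main technical step, excludes silence and freezing. Theorem 3 proves that the timescales are diverse. Theorem 4 shows that sparse networks with sufficiently broad independent weights have a power-law tail of timescales at the edge of instability, and gives its exponent. In every case the limiting network has no loops. The proofs are in the appendices.

## II. MODEL

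We consider
$$\dot x_i=-x_i+\sum_{j\ne i}W_{ij}\,\phi\big(x_j([t])\big)+\sigma\,\eta_i(t),\qquad \phi=\tanh, \tag{1}$$
where the $\eta_i$ are independent unit white noises. The parameter $\Delta\in[0,1]$ is an update interval.

- For $\Delta=0$ we set $[t]=t$ and $\mathbb T=\mathbb R$. This is the usual rate equation.
- For $\Delta>0$ we set $[t]=\Delta\lfloor t/\Delta\rfloor$ and $\mathbb T=\Delta\mathbb Z$. Without noise, Eq. (1) on $\mathbb T$ is exactly the Euler scheme with step $1-e^{-\Delta}$.

Following Ref. [5], the timescale $\tau$ of a neuron is the half-width at half-maximum of the autocovariance of $x_i$. For $\Delta>0$ we interpolate linearly between lags.

### A. Heavy-tailed couplings

Fix $1<\alpha<2$ and $g>0$. We take $\sigma=0$ and independent standard Gaussian initial conditions. The pairs $(W_{ij},W_{ji})$, $i<j$, are i.i.d., and each entry has characteristic function $\exp(-g^\alpha|u|^\alpha/N)$. The two entries of a pair may be dependent, provided that
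$$N\,\mathbb P(|W_{12}|>\epsilon,\ |W_{21}|>\epsilon)\to0\quad\text{for every }\epsilon>0. \tag{2}$$
Independent entries satisfy Eq. (2). The heavy-tailed simulations of Ref. [5] use $\alpha=1.2$, $g=1.8$ and Euler step $0.1$.

### B. Sparse couplings

Here $\Delta=0$, $\sigma>0$ and $x_i(0)=0$. The in-degrees $k_i\ge1$ are i.i.d., with mean $K>1$ and finite variance. Neuron $i$ chooses $\min(k_i,N-1)$ presynaptic partners uniformly at random. The weights are independent copies of $gY$, where $Y$ has an even density and $\mathbb E|Y|^s<\infty$ for all real $s$. Lognormal degrees and lognormal weight magnitudes are included.

## III. MEAN FIELD THEORY ON A DIRECTED TREE

Sections III–V concern the heavy-tailed model. Consider the rooted tree in which each vertex $v$ has children $v1,v2,\dots$, which are its presynaptic neurons. The weights are $w_{vj}=a\Gamma_{vj}^{-1/\alpha}$. Here $\Gamma_{v1}<\Gamma_{v2}<\cdots$ are the points of a unit-rate Poisson process, independent for different $v$, and $a=g\,(\int_0^\infty u^{-\alpha}\sin u\,du)^{-1/\alpha}$.

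With i.i.d. standard Gaussians $\xi_v$, the mean-field dynamics is
$$x_v(t)=e^{-t}\xi_v+\sum_jw_{vj}z_{vj}(t),\qquad z_v=\mathcal Ly_v,\qquad y_v(t)=\phi(x_v([t])), \tag{3}$$
where $\mathcal Lf(t)=\int_0^te^{-(t-s)}f(s)\,ds$. The solution is constructed for every $\Delta\ge0$ in Appendix A. We omit the index at the root.

All weights in Eq. (3) are positive, because on a tree the signs can be absorbed into the $\xi_v$. Every activity is therefore an odd nondecreasing function of the initial conditions.

**Theorem 1.** *Let $\Delta>0$ and assume Eq. (2). On every bounded time interval, the empirical law of the trajectories $x_1,\dots,x_N$ converges in probability to the law of the root trajectory $x$. Moreover, Eq. (2) holds if and only if $\sum_j|W_{1j}W_{j1}|\to0$ in probability.*

Ref. [5] introduces partial symmetry through a Gaussian copula with correlation $\varrho\in(-1,1)$. Two standard Gaussians with this correlation both exceed $u$ in modulus with probability at most $4e^{-u^2/(1+|\varrho|)}$. The left side of Eq. (2) is therefore at most
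$$N^{-(1-|\varrho|)/(1+|\varrho|)+o(1)}.$$
Thus **the partially symmetric and the independent ensembles of Ref. [5] have the same limit**. For the value used there, the exponent is only about $0.41$, which may explain why the two looked different up to $N=10^4$.

## IV. PHASE STRUCTURE

Let $Q(s,t)=\mathbb E\,z(s)z(t)$ be the overlap between the population states at two times. We measure frozen order by
$$q(\ell)=\sup_{t\ge0}\ \min_\lambda\ \mathbb E\Big(\int z\,d\lambda\Big)^2, \tag{4}$$
where $\lambda$ runs over probability measures on $[t,t+\ell]$. If the neurons retain a static bias over arbitrarily long windows, then $q(\ell)$ stays positive.

**Theorem 2.** *For Eq. (3), with any $1<\alpha<2$, $g>0$ and $\Delta\in[0,1]$:*

*(a) $\inf_{t\ge1}Q(t,t)>0$;*

*(b) $q(\ell)\to0$ as $\ell\to\infty$.*

In particular, every window of length $\ell$, however late, contains two times with $0\le Q(s,t)\le q(\ell)$. The population stays active, and it cannot settle on a fixed point.

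The idea of (b) is as follows. Reveal part of the initial conditions, chosen so that a hypothetical frozen component is only half predictable. The unpredictable half lets the weak inputs of a neuron imitate a constant current for a time $\ell$, at a cost in likelihood that is smaller than any power of $\ell$. A neuron that influences the root must respond nonlinearly to such currents. These nonlinear responses are mutually orthogonal, so their total is bounded. Hence some generation of the tree has almost no influence on the root, which contradicts the existence of the predictable half.

## V. EMERGENCE OF A TIMESCALE DISTRIBUTION

We do not assume that the dynamics becomes stationary. For $t\in\mathbb T$, let $\mu_t$ be the law of $z(t+\cdot)$, with $z=0$ at negative times. These laws live on the compact space of 2-Lipschitz functions from $\mathbb R$ to $[-1,1]$. Their limit points as $t\to\infty$ form a nonempty compact set $\Omega$, invariant under time shifts in $\mathbb T$.

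A *long-time state* is an ergodic shift-invariant probability measure $\nu$ on $\Omega$. Such states exist, and every limit obtained by starting the recording at a uniformly random late time is a mixture of them. If $\mu_t$ converges, there is exactly one.

To sample a neuron in the state $\nu$, draw $\mu$ from $\nu$, draw $z_1,z_2,\dots$ independently from $\mu$, and set $x=\sum_jw_jz_j$ with independent weights as in Sec. III. Let an overline denote the time average over $\mathbb T$. By the ergodic theorem,
$$A_x(s)=\overline{x(t)x(t+s)}-\overline{x}^{\,2}$$
exists almost surely. It defines the timescale $\tau$.

**Theorem 3.** *Let $1<\alpha<2$, $g>0$ and $\Delta\in[0,1]$. In every long-time state, $A_x(0)>0$ and $0<\tau<\infty$ almost surely. The law of $\tau$ has no atom, and $\mathbb P(\tau>t)>0$ for every $t$. Its conditional law given $\mu$ is the same for $\nu$-almost every $\mu$.*

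The last sentence says that the diversity is among neurons recorded together. For $\Delta>0$ it is also what one measures in the finite network. Take a $\nu$-typical $\mu$ and times $t_k\to\infty$ with $\mu_{t_k}\to\mu$. By Theorem 1, the sample autocovariances on $[t_k,t_k+T]$ converge in law to $A_x$ as $N$, $k$ and $T$ tend to infinity in this order. Appendix D shows that $\tau$ is almost surely a continuous function of $A_x$.

Under the stationarity usually assumed in mean-field theory, the diversity has an exact form. Write $\rho_x=A_x/A_x(0)$.

**Corollary.** *Suppose in addition that $\mu_t$ converges. Then $\overline z=0$ almost surely, and*
$$\rho_x\overset d=\sum_jP_j\,\tilde\rho_j,\qquad \operatorname{Var}\rho_x(s)=\Big(1-\frac\alpha2\Big)\operatorname{Var}\tilde\rho_1(s). \tag{5}$$
*Here $(P_j)$ is Poisson–Dirichlet with parameters $(\alpha/2,0)$. The $\tilde\rho_j$ are i.i.d., independent of $(P_j)$, with the law of $\rho_z$ reweighted by $A_z(0)^{\alpha/2}$.*

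Equation (5) shows what the heuristic of Ref. [5] misses. The amplitude of a neuron's input does not affect the shape of its own autocorrelation. It does affect the shape of its output, through $\phi$. A postsynaptic neuron is dominated by a few such outputs, so it does not average these differences away.

## VI. POWER-LAW TIMESCALES AT THE EDGE OF INSTABILITY

We turn to the sparse model. The presynaptic neighborhood of a neuron converges to a Galton–Watson tree. Let $\Lambda_v$ be the product of the weights between $v$ and the root, and let $Z_n=\sum_{|v|=n}\Lambda_v^2$.

Set $m(s)=K\,\mathbb E|Y|^s$. Let $s_*\in(0,\infty]$ be the minimizer of $m(s)^{1/s}$, and define
$$g_c=m(s_0)^{-1/s_0},\qquad s_0=\min(s_*,2).$$
This is the edge of linear instability of a typical neuron: $Z_n$ decays exponentially below $g_c$ and grows exponentially above it [8,9].

In this section the autocorrelation is averaged over the noise at fixed wiring. It is $\mathbb E[x_i(t)x_i(t+s)\mid W]/\mathbb E[x_i(t)^2\mid W]$.

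**Theorem 4.** *Suppose that $g<g_c$, or that $g=g_c$ and $s_*<2$. As $N\to\infty$, then $t\to\infty$, then $\sigma\to0$, the autocorrelation of a neuron converges in law to*
$$\rho(s)=\frac{\sum_nZ_nb_n\rho_n(s)}{\sum_nZ_nb_n},\qquad b_n\rho_n(s)=\int\frac{e^{i\omega s}}{(1+\omega^2)^{n+1}}\frac{d\omega}{2\pi},\qquad \rho_n(0)=1. \tag{6}$$
*Let $\tau$ be the half-width of $\rho$.*

*(a) If $s_*<2$ and $g=g_c$, then $\tau<\infty$ almost surely. There are constants $c,C>0$ such that, for all large $t$,*
$$c\,t^{-1-s_*/2}\le\mathbb P(\tau>t)\le C\,t^{-1-s_*/2}\log^2t. \tag{7}$$

*(b) If $s_*>2$ and $(g/g_c)^2=1-\epsilon$, then $\sqrt\epsilon\,\tau\to\log2$ almost surely as $\epsilon\downarrow0$.*

If $\log|Y|$ is Gaussian with standard deviation $\varsigma$, then $s_*=\sqrt{2\log K}/\varsigma$. The power law then appears when $\varsigma^2>\frac12\log K$. For narrower weights, criticality erases the relative differences between neurons, in line with Ref. [5].

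The exponent in Eq. (7) has two parts. A source $n$ synapses upstream produces a timescale of order $\sqrt n$, so $\tau\approx t$ requires $n\approx t^2$. For $s_*<2$ the input is carried by a few paths, and a path of order-one gain reaches that depth with probability about $1/t$. Filtering also divides the variance by $t$. Compensating for this costs a further factor $t^{-s_*/2}$.

## VII. DISCUSSION

### A. Relation to prior theory

The prediction that heavy tails give diverse timescales is due to Wardak and Gong [7]. They also noted the $\alpha/2$-stable statistics of input autocorrelations that underlies Eq. (5). Theorem 3 and its corollary give, to our knowledge, the first proofs. The instability of the silent state is known from physical arguments [7,10], and Theorem 2(a) makes it uniform in time for leaky neurons.

The tree of Sec. III comes from the theory of heavy-tailed random matrices [11]. Touboul [12] proposed it as the framework for these dynamics, and Kojima [13] gave a cavity derivation for Cauchy couplings. The role of the joint tail in Theorem 1 parallels its role in the spectra of heavy-tailed elliptic matrices [14].

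Crisanti and Sompolinsky [15] argued that asymmetry destroys frozen order in Gaussian models. Our proof of Theorem 2(b) borrows two ideas from elsewhere: interpolation to an intermediate overlap [16], and the orthogonal decompositions used to study noise sensitivity [17].

Slow dynamics in feedforward chains is a known effect [18]. The threshold $s_*=2$ is the freezing transition of directed polymers on trees [8], and the proof of Eq. (7) uses established estimates for branching random walks [19–21]. We are not aware of an earlier prediction of this exponent.

None of this argues against the degree-dependent mechanism of Ref. [5], or against its evidence from the mouse connectome. It shows that a broad or power-law distribution of timescales is not by itself evidence of self-feedback.

### B. Limitations and future directions

For $\Delta=0$, Theorems 2 and 3 concern the mean-field equation. We prove convergence of the finite heavy-tailed network only for $\Delta>0$. We do not prove that the long-time state is unique, and we do not treat $\alpha\le1$.

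Theorem 3 gives neither the width nor the tail of the distribution. It is compatible with the decrease of heterogeneity with $N$ seen in Ref. [5], but not with its extrapolation to a single timescale.

The power law of Theorem 4 requires a tuned gain and the stated order of limits. We expect saturation and finite size to cut it off, and we have not estimated where. Whether independent couplings can produce a power law without tuning, as the simulations of Refs. [2,7] suggest, remains open.

## APPENDIX A: THE TREE DYNAMICS AND THE LARGE-SIZE LIMIT

Throughout, $c$ and $C$ denote positive constants, $\|\cdot\|_p$ is the $L^p$ norm, and $\|\cdot\|=\|\cdot\|_2$. Let $\mathcal W$ be the σ-field of the tree weights.

### 1. Construction

Let $\Sigma$ have characteristic function $e^{-|u|^\alpha}$. For bounded symmetric i.i.d. variables $U_j$, independent of the $w_j$, the LePage representation [22] gives
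$$\sum_jw_jU_j\overset d=g\,\|U_1\|_\alpha\,\Sigma. \tag{A1}$$
Since $(\mathcal Lf)^2\le\mathcal L(f^2)$, every interval $U$ satisfies
$$\mathbb E\sup_U|\mathcal Lf|^2\le(|U|+1)\sup_s\mathbb Ef(s)^2. \tag{A2}$$

Iterate Eq. (3), starting from $y^0=0$. Given $\mathcal W$, each iterate is odd in $\xi$, so the series has independent centered terms. As $\sum_jw_j^2<\infty$, Eq. (A2) shows that it converges locally uniformly in time.

For $\Delta>0$ the iterates stabilize on bounded intervals. For $\Delta=0$, let $d(t)=\limsup_{n,n'\to\infty}\mathbb E|y^n(t)-y^{n'}(t)|^\alpha$. Equation (A1), Jensen's inequality and Fatou's lemma give
$$d(t)\le\omega\Big(g^\alpha\int_0^td\Big),\qquad \omega(u)=\mathbb E\min(2^\alpha,u|\Sigma|^\alpha)\le Cu\log(2+1/u).$$
Osgood's lemma gives $d=0$. The iterates therefore converge, and their limit is the solution we use.

### 2. Positive correlations

Given $\mathcal W$, each $y(t)$ is a limit in probability of odd nondecreasing functions of finitely many $\xi_v$. Harris's inequality states that nondecreasing functions of independent variables are nonnegatively correlated.

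For $t'\le t$, the difference $z(t)-e^{-(t-t')}z(t')$ is a nonnegative combination of values of $y$. Hence
$$Q(s,t)\ge e^{-(t-t')}Q(s,t')\ge0. \tag{A3}$$
If $U$ and $V$ are such combinations, then $\mathbb E[V\operatorname{sgn}(U)|U|^{\alpha-1}]\ge0$. Hölder's inequality then gives
$$\|U+V\|_\alpha\ge\|U\|_\alpha. \tag{A4}$$

### 3. Proof of Theorem 1

Let $W^\epsilon$ retain the entries of modulus larger than $\epsilon$. The upper triangle of $W-W^\epsilon$ has independent symmetric entries, with expected sum of squares at most $CN\epsilon^{2-\alpha}$. The same holds for the lower triangle. For each triangle, condition on the moduli and bound the maximum of $4^N$ Rademacher sums. This gives
$$\frac1N\,\mathbb E\sup_{y\in[-1,1]^N}\sum_i\big|\big((W-W^\epsilon)y\big)_i\big|\le C\epsilon^{1-\alpha/2}.$$

Fix a number $n$ of updates. Compare the network with one that uses $W^{\epsilon_k}$ at update $k$. Let $d_k$ be the expected absolute difference per neuron after that update. For $1<p<\alpha$, the absolute column sums of $W^\epsilon$ are bounded in $L^p$, uniformly in $N$. Hölder's inequality gives
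$$d_k\le d_{k-1}+C\epsilon_k^{1-\alpha/2}+C(\epsilon_k)\,d_{k-1}^{1-1/p},\qquad d_0=0.$$
Choosing $\epsilon_n\gg\dots\gg\epsilon_1$ successively makes all the errors arbitrarily small, uniformly in $N$. The same is true on the tree, by orthogonality and independence of the children.

In the truncated network, a trajectory depends only on the depth-$n$ presynaptic neighborhood in $W^{\epsilon_1}$. Explore these neighborhoods from two distinct neurons. The number of explored vertices is tight, and the large entries of each new row converge to a Poisson process. An edge back to the parent has vanishing probability by Eq. (2). Any other repeated vertex has probability $O(1/N)$.

The two neighborhoods thus converge to independent truncated trees with random signs. Multiplying $x_v$ by the product of the signs on its path to the root removes these signs. This proves convergence of the empirical law.

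Finally, under Eq. (2), with probability tending to one no pair $(W_{1j},W_{j1})$ has both moduli above $\epsilon$. By Cauchy–Schwarz, the remaining pairs contribute $O_{\mathbb P}(\epsilon^{1-\alpha/2})$ to $\sum_j|W_{1j}W_{j1}|$. Conversely, if Eq. (2) fails, then along a subsequence some term exceeds $\epsilon^2$ with probability bounded below. ∎

## APPENDIX B: ABSENCE OF A SILENT PHASE

We prove Theorem 2(a). Let $r(t)=\|z(t)\|_\alpha$. Take $h=\Delta$ if $\Delta>0$, and $h=1$ otherwise. We have $r(h)>0$, because $z(h)$ is strictly increasing in the root's initial condition. By Eq. (A4), $r(t+u)\ge e^{-u}r(t)$. In particular, $r(t)\ge ce^{-t}$ for $t\ge h$.

It suffices to find $r_0>0$ such that $r(t)\le r_0$ implies $r(t+h)\ge2r(t)$, for $t\in\{h,2h,\dots\}$. Suppose instead that $r_k=r(t_k)\to0$ and $r(t_k+h)<2r_k$. Then $r\le2e^hr_k$ on $I_k=[t_k,t_k+h]$.

By Eq. (A1), $x(u)/r_k$ is bounded in $L^p$ for $u\in I_k$ and $1<p<\alpha$. Since $|\phi(x)-x|\le|x|^p$,
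$$\frac1{r_k}\int_{I_k}y(u)\,du-\frac1{r_k}\int_{I_k}x([u])\,du\longrightarrow0\quad\text{in }L^1.$$
The second term is a Gaussian of bounded variance plus an independent stable variable. The scale of the latter is $gr_k^{-1}\|\int_{I_k}z([u])\,du\|_\alpha$. This scale is bounded above, and by Eq. (A4) it is at least $ghe^{-h}$.

Every limit law therefore has an infinite moment of order $\alpha$. By Fatou's lemma, $r_k^{-1}\|\int_{I_k}y\|_\alpha\to\infty$. But Eq. (A4) gives $r(t_k+h)\ge e^{-h}\|\int_{I_k}y\|_\alpha$, a contradiction. Hence $\inf_{t\ge1}r(t)>0$, and $Q(t,t)\ge r(t)^2$. ∎

## APPENDIX C: ABSENCE OF A FROZEN PHASE

We prove Theorem 2(b). The function $q(\ell)$ is nonincreasing. Suppose that its limit $q$ is positive. Below, $\ell$ is large. Constants may depend on $q$, but not on $\ell$ or on the vertex.

### 1. Splitting the frozen component

Fix $\ell_0$ with $q(\ell_0)\le1.005\,q$. Choose an interval $I$ of length $3\ell$ on which the minimum in Eq. (4) is at least $0.995\,q$. Let $Z=\int z\,d\lambda$ attain it.

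Since $Z$ has least norm in a convex set, every other average $Z'$ over $I$ satisfies $\|Z'-Z\|^2\le\|Z'\|^2-\|Z\|^2$. So every subinterval of length $\ell_0$ carries an average $Z'$ with $\|Z'-Z\|^2\le q/100$.

Write $\xi=\sqrt r\,\xi'+\sqrt{1-r}\,\xi''$, with independent standard Gaussian families $\xi'$ and $\xi''$. Let $\mathcal G$ be generated by $\mathcal W$ and $\xi'$. Put $Z_1=\mathbb E[Z\mid\mathcal G]$ and $Z_2=Z-Z_1$.

As $r$ goes from 0 to 1, $\|Z_1\|^2$ moves continuously from 0 to $\|Z\|^2$. Choose $r$ so that $\|Z_1\|^2=\|Z_2\|^2=\|Z\|^2/2$. Then $\mathbb E[Z_iZ']\ge q/4$. For each $i$, every subinterval of length $\ell_0$ thus contains a time $s$ with $\mathbb E[Z_iz(s)]\ge q/4$.

Take such a time $t_1$, for $i=1$, in the last subinterval. Set
$$F=z(t_1),\qquad M=\mathbb E[F\mid\mathcal G],\qquad U=[t_1-\ell-\Delta,\ t_1].$$
Then $U$ begins at least $\ell$ after the left end of $I$, and
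$$\|M\|\ge q/4. \tag{C1}$$

Let $B=Z_2/2$, so that $|B|\le1$ and $\mathbb E[B\mid\mathcal G]=0$. Harris's inequality in the variables $\xi''$ gives $\mathbb E[By(t)]\ge0$. As in Eq. (A3), it follows that
$$\mathbb E[Bz(t)]\ge c_1:=qe^{-\ell_0}/8\qquad\text{for all }t\in U. \tag{C2}$$
Let $B_u$ be the same function as $B$, evaluated on the subtree $T_u$ rooted at $u$. We will show that $\|M\|\to0$, contradicting Eq. (C1).

### 2. Influences

For every vertex $v$ we can write $F=\Phi_v(x_v)$. The functional $\Phi_v$ is nondecreasing and depends only on the weights and initial conditions outside $T_v$. Let $\Lambda_v$ be the product of the weights from $v$ to the root. Then
$$x\le x'\text{ on }U\ \Longrightarrow\ \Phi_v(x)\le\Phi_v(x')+e_v,\qquad e_v=C^{|v|+1}\Lambda_ve^{-\ell/2}. \tag{C3}$$
To see this, bound the positive part of the difference of outputs at $v$ by $2e^{-(t-t_1+\ell)/2}$. Passing through a synapse of weight $w$ multiplies such a bound by at most $2e^{\Delta/2}w$.

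Define the responses to clamping and to a constant shift:
$$D_v=\mathbb E[\Phi_v(+\infty)-\Phi_v(-\infty)\mid\mathcal G],\qquad \delta_v(h)=\mathbb E[\Phi_v(x_v+h)-\Phi_v(x_v-h)\mid\mathcal G].$$
Both are at most 2, and $D_v$ is independent of the data in $T_v$. Monotonicity gives
$$D_{vj}\le\min\{D_v,\ \delta_v(2w_{vj})\}. \tag{C4}$$

Given $\mathcal G$, expand $F=\sum_AF_A$ in the orthogonal Hoeffding decomposition with respect to the $\xi''_u$. Here $A$ runs over finite sets of vertices. Let $\mathcal E_v$ be the sum of $\mathbb E[F_A^2\mid\mathcal G]$ over the nonempty sets $A$ whose last common ancestor is $v$. Then
$$\sum_v\mathcal E_v\le1. \tag{C5}$$

Fix $H\ge1$ so large that $\sum_j\mathbb P(2w_j>Hj^{-1/\alpha})\le\frac14$. This is possible because $\mathbb P(\Gamma_j<\epsilon j)\le(e\epsilon)^j$. Put
$$\kappa=\frac{4\alpha}{2-\alpha},\qquad k_*=\lceil\kappa\log_2\ell\rceil,\qquad h_k=H2^{-k/\alpha},\qquad \mathcal A_v=\sum_{k=0}^{k_*}2^k\,\mathbb E\,\delta_v(h_k)^2.$$

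### 3. The key estimate

**Lemma.** *For large $\ell$ and every $v$,*
$$\mathcal A_v\le\tfrac14\,\mathbb ED_v^2+\ell^{1/3}\,\mathbb E\mathcal E_v+C\ell^\kappa\,\mathbb Ee_v.$$

*Proof.* Fix $p$ with $1<p<1/(2-\alpha)$. This is possible because $\alpha>1$. Let $R=(\log\ell)^p$, so that
$$R\gg\log\ell\gg R^{2-\alpha}.$$
Let $n_k=2^k\lfloor(\epsilon R)^\alpha\rfloor$, with a small constant $\epsilon$ chosen below. Group the children of $v$ into the disjoint shells $\mathcal S_k=\{j:n_k<j\le2n_k\}$, for $0\le k\le k_*$.

*Step 1: tilting.* For a finitely supported, $\mathcal G$-measurable vector $\theta$ with $|\theta_j|\le1$, set
$$\Psi(\theta)=\mathbb E\Big[F\prod_j(1+\theta_jB_{vj})\ \Big|\ \mathcal G\Big],\qquad f_j=\mathbb E[FB_{vj}\mid\mathcal G].$$
The product is a conditional probability density that involves only $T_v$. Hence $|\Psi(\theta)-\Psi(-\theta)|\le D_v$.

Products of the $B_{vj}$ over distinct sets of children are conditionally orthogonal, with norm at most one. A product over two or more children involves only sets $A$ with last common ancestor $v$. Let $|\theta|$ be the Euclidean norm. Cauchy–Schwarz and the bound $\prod_j(1+\theta_j^2)-1\le|\theta|^2e^{|\theta|^2}$ give
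$$\big|\Psi(\theta)-\Psi(-\theta)-2\,\theta\cdot f\big|\le2|\theta|\,e^{|\theta|^2/2}\sqrt{\mathcal E_v}. \tag{C6}$$

Let $\hat f_k=n_k^{-1/2}\sum_{j\in\mathcal S_k}f_j$. Choose $\theta_j$ proportional to $\hat f_k/\sqrt{n_k}$ on $\mathcal S_k$, with $|\theta|^2=\frac14\log\ell$. This is admissible because $n_0\gg\log\ell$. Equation (C6) then yields
$$\sum_k\hat f_k^2\le\frac{2D_v^2}{\log\ell}+2\ell^{1/4}\mathcal E_v. \tag{C7}$$

*Step 2: a tilt dominates a shift.* Let $\theta^k$ equal $\vartheta=R/n_k$ on $\mathcal S_k$ and zero elsewhere. For large $\ell$ we have $\vartheta\le1$, and
$$|\theta^k|^2=R^2/n_k\le C2^{-k}R^{2-\alpha}. \tag{C8}$$

Since $1+\vartheta B=(1-\vartheta)+\vartheta(1+B)$, the tilt can be realized as follows. Mark each $j\in\mathcal S_k$ independently with probability $\vartheta$. In each marked subtree, redraw $\xi''$ with conditional density $1+B_{vj}$. Then $\Psi(\theta^k)=\mathbb E[\Phi_v(x_v+Y)\mid\mathcal G]$, where
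$$Y(t)=\sum_{j\text{ marked}}w_{vj}\big(\tilde z_{vj}(t)-z_{vj}(t)\big)$$
and $\tilde z_{vj}$ is the redrawn trajectory.

Let $\underline w=a(4n_k)^{-1/\alpha}$. Except with probability $2e^{-cn_0}$, all weights in the shell lie in $[\underline w,8\underline w]$. Condition on these weights only, and suppose that they lie in this range.

The contributions of the children to $Y(t)$ are then independent and bounded by $16\underline w$. Their total variance is at most $CR\underline w^2$. By Eq. (C2), their total mean is at least $c_1R\underline w$ for $t\in U$. Bernstein's inequality gives $Y(t)\ge c_1R\underline w/2$, except with probability $e^{-cR}$.

Except with probability $e^{-cR}$, at most $2R$ children are marked, and then $Y$ is $64R\underline w$-Lipschitz. Take a union bound over a grid of mesh $c_1/256$ in $U$. Outside an event $\mathcal B_k^+$ of probability at most $C\ell e^{-cR}$, we obtain
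$$Y\ge c_1R\underline w/4\ge h_k\quad\text{on all of }U.$$
The last inequality holds once $\epsilon\le c_1a/(16H)$. In the same way, the tilt $-\theta^k$ produces a change of at most $-h_k$ on $U$, outside an event $\mathcal B_k^-$ with the same probability bound.

Given $\mathcal G$, these events are independent of $\Phi_v$. Equation (C3) therefore gives
$$\delta_v(h_k)\le\Psi(\theta^k)-\Psi(-\theta^k)+\pi_kD_v+2e_v,\qquad \pi_k=\sum_\pm\mathbb P(\mathcal B_k^\pm\mid\mathcal G).$$
The variable $\pi_k$ is independent of $D_v$, and $\mathbb E\pi_k^2\le C\ell e^{-cR}$.

*Step 3: summation.* Apply Eq. (C6) with $\theta^k\cdot f=|\theta^k|\hat f_k$. Since $\delta_v\le2$, we may replace $e_v$ by $\min(e_v,1)$. Square, multiply by $2^k$ and sum over $k$. By Eq. (C8),
$$\mathcal A_v\le CR^{2-\alpha}\,\mathbb E\sum_k\hat f_k^2+Ck_*R^{2-\alpha}e^{CR^{2-\alpha}}\,\mathbb E\mathcal E_v+C\ell^{\kappa+1}e^{-cR}\,\mathbb ED_v^2+C\ell^\kappa\,\mathbb Ee_v.$$
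Insert Eq. (C7) and use $R\gg\log\ell\gg R^{2-\alpha}$. The coefficient of $\mathbb ED_v^2$ is $o(1)$, and that of $\mathbb E\mathcal E_v$ is $\ell^{1/4+o(1)}$. ∎

### 4. Some generation has little influence

Call a vertex *retained* if all its indices are smaller than $2^{k_*}$. From now on, sums run over retained vertices of depth at most $\sqrt\ell$. Since $\alpha>1$, we have $\mathbb Ew_1<\infty$. Thus
$$\sum_v\ell^\kappa\,\mathbb Ee_v\le(C\ell^\kappa)^{\sqrt\ell+2}e^{-\ell/2}\to0.$$

Let $J_n=\sum_{|v|=n}\mathbb ED_v^2$. Consider a child $vj$ with $2^k\le j<2^{k+1}$.

- If $2w_{vj}\le h_k$, Eq. (C4) gives $D_{vj}\le\delta_v(h_k)$.
- Otherwise $2w_{vj}>Hj^{-1/\alpha}$. This event is independent of $D_v$, and we use $D_{vj}\le D_v$.

By the choice of $H$,
$$J_{n+1}\le\tfrac14J_n+\sum_{|v|=n}\mathcal A_v.$$
Sum over $n$, and use the lemma, Eq. (C5) and $J_0\le4$. This gives
$$\sum_{n\le\sqrt\ell}J_n\le3\ell^{1/3},\qquad\sum_v\mathcal A_v\le2\ell^{1/3}. \tag{C9}$$
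Fix $n\le\sqrt\ell$ with $J_n\le3\ell^{-1/6}$.

### 5. Conclusion

Given $\mathcal W$, the variable $M$ is centered. It is a function of the following independent blocks of $\xi'$:

1. the subtree of each retained vertex $u$ of depth $n$;
2. for each retained $v$ of depth less than $n$, the variable $\xi'_v$ together with the subtrees of the non-retained children of $v$.

The Efron–Stein inequality bounds $\|M\|^2$ by the sum, over blocks, of the mean square change in $M$ when that block is resampled. A block of the first kind changes $M$ by at most $D_u$. These blocks contribute at most $J_n$.

A block of the second kind enters $x_v$ through
$$X(t)=e^{-t}\xi_v+\sum_{j\ge2^{k_*}}w_{vj}z_{vj}(t).$$
Our choice of $\kappa$ gives $\sum_{j\ge2^{k_*}}\mathbb Ew_j^2\le C\ell^{-4}$. As $U$ begins after time $\ell$, Eq. (A2) gives $\mathbb E\sup_UX^2\le C\ell^{-3}$. Resampling therefore changes $x_v$ by at most $1/\ell$ on $U$, except on an event of probability $C/\ell$ that is independent of $\Phi_v$.

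For $k=\lfloor\log_2\ell\rfloor$ we have $h_k\ge1/\ell$ and $\mathbb E\delta_v(h_k)^2\le2\mathcal A_v/\ell$. By Eq. (C3), the mean square change in $M$ is at most
$$C\ell^{-1}\big(\mathcal A_v+\mathbb ED_v^2\big)+C\,\mathbb Ee_v.$$
Summing with Eq. (C9) gives $\|M\|^2\le3\ell^{-1/6}+C\ell^{-2/3}$. This contradicts Eq. (C1). ∎

## APPENDIX D: THE DISTRIBUTION OF TIMESCALES

### 1. Properties of limit points

Let $\mu\in\Omega$. By Eq. (A2), the series in Eq. (3) can be truncated with an error that is uniformly small over all windows of a given length. So Eq. (3) passes to the limit. If the $z_j$ are i.i.d. with law $\mu$ and $x=\sum_jw_jz_j$, then
$$z(t)=\int_{-\infty}^te^{-(t-s)}\phi(x([s]))\,ds$$
has law $\mu$. The law $\mu$ is symmetric.

Equation (A3) and Theorem 2 also pass to the limit. In particular, by Cauchy–Schwarz,
$$\inf_t\mathbb E_\mu[Vz(t)]\le0\qquad\text{for every }V\in L^2(\mu). \tag{D1}$$

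Fix a long-time state $\nu$. The process $(\mu,z_1,z_2,\dots)$ is stationary, so the time averages below exist. The probability, given $\mu$, of a shift-invariant event is a shift-invariant function of $\mu$. By ergodicity it is almost surely constant. This proves the last assertion of Theorem 3.

Let $S_f$ denote the spectral measure of $A_f$. It has no atom at zero, by the mean ergodic theorem.

### 2. There is power at arbitrarily low frequencies

We claim that, for every $\omega_0>0$,
$$\mathbb P\big(S_z(-\omega_0,\omega_0)>0\big)>0. \tag{D2}$$
Suppose not. Let $\lambda$ be a Fejér probability kernel on $\mathbb T$ whose Fourier transform is supported in $(-\omega_0,\omega_0)$. Then $\lambda*z$ has zero temporal variance. By stationarity, $\lambda*z(t)=\overline z$ almost surely for every $t\in\mathbb T$.

Equation (A3) and Theorem 2(a) now give, for almost every $\mu$ and all real $t$,
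$$\mathbb E_\mu[\overline z\,z(t)]\ge\lambda([0,1])\,e^{-1-\Delta}\inf_s\mathbb E_\mu z(s)^2>0.$$
This contradicts Eq. (D1).

### 3. The support is unbounded

Let $\mathcal Z$ be the support, in the weak topology, of the law of $S_z/A_z(0)$ on the event $A_z(0)>0$. Define $\mathcal X$ likewise for $x$. By Eq. (D2), $\mathcal Z$ is not empty.

On $\mathbb T$, the leak acts as a linear filter. Its squared gain $G(\omega)$ is positive, continuous and strictly decreasing in $|\omega|$, where $|\omega|\le\pi/\Delta$ if $\Delta>0$. Define the continuous map $\mathcal F S=GS/\int G\,dS$. We show that
$$\mathcal Z\subset\mathcal X,\qquad\mathcal F\mathcal Z\subset\mathcal Z. \tag{D3}$$

Write $\|f\|_*^2=\overline{f^2}$. For small $\epsilon$, consider the event
$$w_1\in[\epsilon,2\epsilon],\qquad\sum_{j\ge2}w_j^2\le\epsilon^6.$$
It has positive probability and is independent of the $z_j$. Given this event and $z_1$, Markov's inequality gives $\|x-w_1z_1\|_*\le2\epsilon^3$ with probability at least $3/4$. In that case
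$$\|x/w_1-z_1\|_*\le2\epsilon^2,\qquad\|\phi(x)/w_1-z_1\|_*\le10\epsilon^2.$$

Spectral measures are continuous with respect to $\|\cdot\|_*$. Given $S\in\mathcal Z$, restrict to the positive-probability event that $z_1$ has normalized spectrum near $S$ and variance above a small constant. Taking $\epsilon$ small proves both inclusions in Eq. (D3).

By Eq. (D2), some $S\in\mathcal Z$ gives positive mass to $(-\omega_0,\omega_0)$. For large $n$, $\mathcal F^nS$ gives this interval mass greater than $0.99$. This is an open condition, so by Eq. (D3) it holds with positive probability for $x$, and also for $z$. On that event the normalized autocovariance exceeds $0.99\cos1-0.01>1/2$ at all lags in $\mathbb T$ up to $1/\omega_0$.

Since $\omega_0$ is arbitrary, the timescales of both $x$ and $z$ are unbounded.

### 4. There are no atoms

Let $L(A)$ be either $A(0)$, or $A(s)-A(0)/2$ for a fixed $s>0$. By the previous step, $L(A_z)\ne0$ with positive probability, also conditionally on $\mu$. Almost surely, then, $L(A_{z_j})\ne0$ for some $j$.

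Condition on all the $z_i$, choose the first such $j$, and condition on all weights other than $w_j$. Then $L(A_x)$ is a quadratic polynomial in $w_j$ with leading coefficient $L(A_{z_j})$. The variable $w_j$ has a conditional density. Hence $L(A_x)\ne0$ almost surely.

This gives $A_x(0)>0$ and $\mathbb P(\tau=s)=0$. As $A_x$ is continuous and has Cesàro mean zero, $0<\tau<\infty$. For $\Delta>0$, almost surely no lag in $\mathbb T$ lies exactly at half maximum, so $\tau$ is continuous at $A_x$. Theorem 3 is proved. ∎

### 5. Proof of the corollary

The limit $\mu$ is shift invariant. By Eq. (A3), $\mathbb E[\overline z\,z(t)]\ge e^{-\Delta}\mathbb E\,\overline z^{\,2}$ for all $t$. So Eq. (D1) gives $\overline z=0$.

The limiting overlap $Q(0,u)$ thus has Cesàro mean zero. It lies in $[0,1]$, so its square also has Cesàro mean zero. The latter mean is the second moment of $\overline{z_i(t)z_j(t+s)}$ for $i\ne j$. All cross terms vanish, and
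$$A_x=\sum_jw_j^2A_{z_j}.$$

By the mapping theorem, the positive points among the $w_j^2A_{z_j}(0)$ form a Poisson process with intensity proportional to $u^{-1-\alpha/2}du$. Their marks $\rho_{z_j}$ are independent of the points and have the reweighted law. After normalization the points are Poisson–Dirichlet, with $\mathbb E\sum_jP_j^2=1-\alpha/2$ [23]. This is Eq. (5). ∎

## APPENDIX E: SPARSE NETWORKS AT THE EDGE OF INSTABILITY

### 1. The limiting autocorrelation

Let $x^{(n)}$ be the activity obtained by silencing the presynaptic neurons at depth $n$. The depth-$n$ neighborhood converges to the Galton–Watson tree. When it is a tree, $|\phi|\le1$ and $|\phi'|\le1$ give
$$|x-x^{(n)}|\le\frac{T^n}{n!}\sum_{|v|=n}|\Lambda_v|\qquad\text{on }[0,T].$$
On the limiting tree this bound has mean $(g\,m(1)T)^n/n!$, which tends to zero. This identifies the limit $N\to\infty$.

We have $\sum_nZ_n<\infty$ almost surely. This is clear when $s_*\ge2$ and $g<g_c$, because the mean is finite. For $s_*<2$ it is proved below at $g_c$, and follows for smaller $g$.

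Fix the tree. The outputs of distinct children are independent and centered, and so are their truncation errors. Averaging over the noise,
$$\sup_t\mathbb Ex_v^2\le\frac{\sigma^2}2+\sum_jw_{vj}^2\sup_t\mathbb E\phi(x_{vj})^2.$$
The errors satisfy the same recursion without the noise term. Iterating both, and using $|\phi|\le\min(1,|x|)$, gives
$$\sup_t\mathbb E\big(x-x^{(n)}\big)^2\le\frac{\sigma^2}2\sum_{k\ge n}Z_k.$$

So $x/\sigma$ is approximated by a finite feedforward network, uniformly in $t$ and $\sigma$. Such a network forgets its initial state and becomes linear as $\sigma\to0$. In the linear network, the noise at $v$ contributes $\Lambda_v^2(1+\omega^2)^{-|v|-1}$ to the spectrum. This proves Eq. (6).

Writing $(1+\omega^2)^{-n-1}$ as a Gamma integral gives
$$b_n=\frac{\Gamma(n+\frac12)}{\sqrt{4\pi}\,n!}\asymp(n+1)^{-1/2},\qquad\rho_n(t)=\mathbb E\,e^{-t^2/4G_n},$$
where $G_n$ is Gamma distributed with shape $n+\frac12$. Thus $\rho$ decreases strictly to zero, and $\tau$ is finite.

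Let $t\ge10$. Markov's inequality gives $\rho_n(t)\le1/3$ for $n<t^2/100$. Jensen's inequality gives $\rho_n(t)\ge3/4$ for $n\ge t^2$. Put $a_n=Z_nb_n$, so that $a_0=1/2$. Then
$$\sum_{n\ge t^2}a_n>2\sum_{n<t^2}a_n\ \Longrightarrow\ \tau>t\ \Longrightarrow\ \sum_{n\ge t^2/100}a_n>\frac16. \tag{E1}$$

### 2. Branching random walk estimates

Let $s_*<2$ and $g=g_c$. Put $V(v)=-s_*\log|\Lambda_v|$ and $\beta=2/s_*>1$, so that $Z_n=\sum_{|v|=n}e^{-\beta V(v)}$.

The function $g_c^sm(s)$ has minimum value 1 at $s_*$. Hence
$$\mathbb E\sum_{|v|=1}e^{-V}=1,\qquad\mathbb E\sum_{|v|=1}Ve^{-V}=0.$$
So $V$ is a non-lattice branching random walk in the boundary case. Under our assumptions, $\sum_{|v|=1}(1+V^2)e^{-V}$ has a finite second moment. This implies the integrability conditions of Refs. [19–21].

The many-to-one formula provides a centered random walk $X_n$ of finite variance. For every nonnegative function $f$ of a path,
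$$\mathbb E\sum_{|v|=n}f(\text{path of }v)=\mathbb E\big[e^{X_n}f(X_1,\dots,X_n)\big].$$
Write $\underline X_n=\min_{k\le n}X_k$. We use three published estimates, for $L>0$ and $n\ge2$.

**(i)** [20, Fact 2.1]. We have $\mathbb P(\underline X_n\ge-L)\le C(1+L)n^{-1/2}$. For $u\ge-L$,
$$\mathbb P(\underline X_n\ge-L,\ X_n\in[u,u+1])\le C(1+L)(2+L+u)\,n^{-3/2}.$$

**(ii)** [21, Lemma 3.4]. We have $ce^{-L}\le\mathbb P(\inf_vV(v)\le-L)\le e^{-L}$.

**(iii)** [19, Lemma 6.3; 20, Lemma 3.2]. With probability at least $c$, some vertex with $n<|v|\le2n$ has $V(v)\le\frac12\log n+C$.

By (i), $\mathbb E[e^{-(\beta-1)X_n};\underline X_n\ge-L]\le C_Ln^{-3/2}$. Together with (ii), this shows that $\sum_nZ_n<\infty$ almost surely.

### 3. Upper bound in Eq. (7)

Put $n_0=t^2/100$ and $L=\log n_0$. By Eq. (E1), estimate (ii), Markov's inequality and the many-to-one formula,
$$\mathbb P(\tau>t)\le e^{-L}+C\sum_{n\ge n_0}\mathbb E\big[e^{X_n}\min(1,n^{-1/2}e^{-\beta X_n});\ \underline X_n\ge-L\big].$$
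Let $u_n=(\log n)/(2\beta)$. The integrand is at most $e^{-u_n}e^{-c|X_n+u_n|}$. Summing (i) over unit intervals bounds the $n$th term by $CL^2n^{-3/2-1/(2\beta)}$.

The total is at most $CL^2n_0^{-(1+1/\beta)/2}$. Since $1/\beta=s_*/2$, this is the upper bound.

### 4. Lower bound in Eq. (7)

Put $n_1=\lceil t^2\rceil$. The sum $\sum_na_n$ is finite almost surely. By (iii), there is therefore a constant $A$ such that, with probability at least $c$, both of the following hold:

- $\sum_{n\le n_1}a_n\le A$;
- some $v$ with $n_1<|v|\le2n_1$ has $V(v)\le\frac12\log n_1+C$.

Choose such a $v$ in the earliest possible generation. This generation is a stopping time, so the subtree of $v$ is an independent copy of the walk.

Let $L=\frac12(1+1/\beta)\log n_1+C'$. By (ii), this copy reaches the level $-L$ with probability at least $ce^{-L}$. By the many-to-one formula and (i), the probability that it first does so after $n_1$ generations is at most
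$$e^{-L}\,\mathbb P(\underline X_{n_1}\ge-L)=o(e^{-L}).$$

With probability at least $ce^{-L}$, there is thus a vertex $u$ with $n_1<|u|\le3n_1$ and $V(u)\le-\frac1{2\beta}\log n_1+C-C'$. Then $a_{|u|}\ge ce^{\beta(C'-C)}$, which exceeds $2A$ for a large constant $C'$. Equation (E1) gives $\tau>t$. Since $e^{-L}\asymp t^{-1-s_*/2}$, part (a) follows.

### 5. Proof of part (b)

Here $Z_n=(1-\epsilon)^nM_n$, where $M_n$ is the mean-one additive martingale at $g_c$. The condition $s_*>2$ is equivalent to $2m'(2)/m(2)<\log m(2)$. Under this condition and $\mathbb EM_1^2<\infty$, Biggins's theorem [9] gives $M_n\to M_\infty>0$ on survival. Survival is certain because $k_i\ge1$.

Next, $\sum_n(1-\epsilon)^nb_n=1/(2\sqrt\epsilon)\to\infty$. Replacing $M_n$ by $M_\infty$ in Eq. (6) therefore changes $\rho$ by $o(1)$, uniformly in the lag. After this replacement, the spectrum is proportional to
$$\sum_n\frac{(1-\epsilon)^n}{(1+\omega^2)^{n+1}}=\frac1{\epsilon+\omega^2}.$$
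Hence $\sup_s|\rho(s)-e^{-\sqrt\epsilon|s|}|\to0$ almost surely, and $\sqrt\epsilon\,\tau\to\log2$. ∎
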